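# Exact Uncertainty Quantification with Factorized Gaussians: a Classification of Measures and Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) often approximates a correlated target $p$ by a factorized distribution $q$. Margossian, Pillaud-Vivien and Saul showed that $q$ must then choose among the marginal variances, the marginal precisions and the generalized variance of $p$. For Gaussians, the two Kullback–Leibler divergences recover the first two. The third, which determines the entropy, is recovered by an $\alpha$-divergence whose order depends on the target. We ask a converse question: which measures of uncertainty can be recovered for *all* Gaussian targets by a divergence fixed in advance, and which divergences recover them? We answer it in every dimension $n\ge3$. Among rotation-invariant measures, only the arithmetic, harmonic and geometric means of the covariance eigenvalues can be recovered. Among $f$-divergences, only the two Kullback–Leibler divergences recover the first two. The third is recovered by the total variation distance, by the uniform average of the $\alpha$-divergences over $(0,1)$, by their positive combinations, and by no other $f$-divergence. Finally, exactly one mixture of Rényi divergences recovers it, up to scale.

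## 1 Introduction

Variational inference replaces a target distribution $p$ by a minimizer of a divergence $D(p\|q)$ over a tractable family $\mathcal Q$. In factorized Gaussian VI (FG-VI), the family consists of the Gaussians with diagonal covariance. Much of what is known about its estimates of uncertainty comes from the setting

$$p=\mathrm{normal}(\mu,\Sigma),\qquad q=\mathrm{normal}(\nu,\Psi),\qquad \Psi\text{ diagonal}.\tag{1}$$

Margossian, Pillaud-Vivien and Saul (2025), henceforth MPS, study three measures of uncertainty: the marginal variances $\Sigma_{ii}$, the marginal precisions $(\Sigma^{-1})_{ii}$, and the generalized variance $|\Sigma|$. Their impossibility theorem says that no two of these can be matched together unless $\Sigma$ is diagonal. The variances are matched by minimizing $\mathrm{KL}(p\|q)$, and the precisions by minimizing $\mathrm{KL}(q\|p)$. For the generalized variance, or equivalently the entropy, MPS prove that some $\alpha$-divergence works. However, the right $\alpha$ depends on the unknown $\Sigma$.

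That analysis starts from a list of measures and a list of divergences. We ask whether the lists are complete. Could another divergence recover a fourth measure, such as the variance along the first principal axis? Are the KL divergences the only ones that recover variances and precisions? Does the entropy have a divergence of its own?

Our first main result shows that the list of measures is complete, in the sense that no other rotation-invariant measure can be matched. Our second main result finds all the $f$-divergences that match each measure. Here two entries were missing, and one of them is the total variation distance. Table 1 gives the answer.

| Divergence | Definition | Matches |
|---|---|---|
| Forward KL | $\mathrm{KL}(p\Vert q)=\mathbb E_p\log(p/q)$ | marginal variances |
| Reverse KL | $\mathrm{KL}(q\Vert p)=\mathbb E_q\log(q/p)$ | marginal precisions |
| Total variation | $\mathrm{TV}=\frac12\int\lvert p-q\rvert$ | generalized variance |
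| Averaged $\alpha$-divergence | $\bar D=\int_0^1D_\alpha\,d\alpha$, with $D_\alpha=\frac{Z_\alpha-1}{\alpha(\alpha-1)}$ | generalized variance |
| Averaged Rényi divergence | $\bar R=\int_0^1R_\alpha\,d\alpha$, with $R_\alpha=\frac{\log Z_\alpha}{\alpha(\alpha-1)}$ | generalized variance |

*Table 1: Divergences that match a measure of uncertainty for every Gaussian target. Here $Z_\alpha=\int p^\alpha q^{1-\alpha}$. The first four are $f$-divergences.*

*Outline.* Section 2 states the results and relates them to earlier work. Section 3 classifies the measures of uncertainty. Section 4 shows that $\mathrm{TV}$ and $\bar D$ match the entropy, and Section 5 rules out all other $f$-divergences. Section 6 treats mixtures of Rényi divergences. Section 7 discusses consequences and limitations.

## 2 Summary of Contributions

### 2.1 Main Results

We call $q\in\mathcal Q$ a *solution* for $p$ if $D(p\|q)$ is finite and minimal over $\mathcal Q$. Solutions are not assumed to be unique.

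> **Definition 1 (Matching).** A divergence *matches* a function $u$ of the covariance in dimension $n$ if every Gaussian target on $\mathbb R^n$ has a solution, and every solution satisfies $u(\Psi)=u(\Sigma)$.

A *spectral measure of uncertainty* is a continuous real function $u$ on positive-definite matrices such that $u(O\Sigma O^\top)=u(\Sigma)$ for all orthogonal $O$, and $u(t\Sigma)$ is strictly increasing in $t>0$.

We call a divergence *admissible* if it has two properties.

* **(A1)** It is unchanged when the coordinates of both $p$ and $q$ are rescaled by the same positive factors.
* **(A2)** If $p=p_1\otimes p_2$ and $q=q_1\otimes q_2$, then $D(p\|q_1\otimes p_2)\le D(p\|q)$.

Both properties follow from the data-processing inequality. They also hold for the score-based divergences of MPS, which are affine invariant and additive over independent blocks.

> **Theorem 2 (Three-measure theorem).** Let $n\ge3$, and suppose that an admissible divergence $D$ matches a spectral measure of uncertainty $u$. Then one of the following holds.
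> 1. $u$ is a strictly increasing function of $\operatorname{tr}\Sigma$, and $D$ matches all marginal variances.
> 2. $u$ is a strictly decreasing function of $\operatorname{tr}\Sigma^{-1}$, and $D$ matches all marginal precisions.
> 3. $u$ is a strictly increasing function of $|\Sigma|$, and $D$ matches the generalized variance.

For example, no admissible divergence matches the largest eigenvalue, the smallest eigenvalue, the Frobenius norm, or $\operatorname{tr}\Sigma^{1/2}$.

Next we consider the $f$-divergences $D_f(p\|q)=\mathbb E_q f(p/q)$, where $f:(0,\infty)\to\mathbb R$ is convex, not affine, and satisfies $f(1)=0$. We impose no smoothness or growth condition on $f$.

> **Theorem 3 (Classification of $f$-divergences).** Fix any dimension $n\ge3$.
> 1. $D_f$ matches the marginal variances if and only if $D_f=c\,\mathrm{KL}(p\|q)$ with $c>0$.
> 2. $D_f$ matches the marginal precisions if and only if $D_f=c\,\mathrm{KL}(q\|p)$ with $c>0$.
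> 3. $D_f$ matches the generalized variance if and only if $D_f=c_1\mathrm{TV}+c_2\bar D$ with $c_1,c_2\ge0$ not both zero.

The restriction $n\ge3$ is needed in part 3 (Remark 8). The positive half of part 3 extends beyond eq. (1). It holds for minimizers over any family of covariances closed under scalar multiplication, and for $\mathrm{TV}$ it also holds in elliptical families such as the Student-$t$.

Our last theorem concerns the mixtures $R_\omega=\int R_\alpha\,\omega(d\alpha)$, where $\omega$ is a nonzero finite measure on $\mathbb R$. We set $R_0=\mathrm{KL}(q\|p)$ and $R_1=\mathrm{KL}(p\|q)$.

> **Theorem 4 (Classification of Rényi mixtures).** Let $n\ge3$. Then $R_\omega$ matches the generalized variance if and only if it is a positive multiple of $\bar R$. The solution for $\bar R$ is unique, has $\nu=\mu$, and satisfies
> $$1/(\Sigma^{-1})_{ii}\le\Psi_{ii}\le\Sigma_{ii}\quad\text{for all }i.$$
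> Unless $\Sigma$ is diagonal, each of the two inequalities is strict for some $i$.

In the ordering of MPS, the last statement reads $\mathrm{KL}(q\|p)\prec\bar R\prec\mathrm{KL}(p\|q)$.

### 2.2 Related Work

The "if" directions in parts 1 and 2 of Theorem 3 are classical (MacKay, 2003; Turner and Sahani, 2011). Margossian and Saul (2023) quantify the entropy lost under the reverse KL divergence, and Odgers et al. (2026) study the predictive variances of the same solution. MPS leave open the search for a usable divergence that estimates the entropy. Theorems 3 and 4 identify every exact candidate in two standard classes.

Other guarantees of exact recovery rely on a symmetry of the target that the variational family respects (Margossian and Saul, 2025; Marks et al., 2026). They give the mean, or the covariance up to a scalar, for broad classes of divergences at once. Our results concern the scale that such arguments leave undetermined, and they include converses. The KL divergence has also been characterized through projections under linear constraints (Csiszár, 1991; see also Bec et al., 2026). In contrast, our proofs test a divergence only on three-dimensional Gaussians.

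The closest work on matching determinants is in matrix geometry. Alyani et al. (2017) characterize the diagonal matrix nearest to a given positive-definite matrix in the affine-invariant Riemannian distance. Pálfia (2016) obtains the square of that distance as a uniform mixture of log-determinant divergences. Together these facts essentially give the "if" direction of Theorem 4, where our contribution is the converse. Devroye et al. (2018) estimate the total variation distance between Gaussians up to constant factors. We have not found its matching property, or that of $\bar D$, in the literature.

Two classical ideas enter the proofs. Section 3 is in the spirit of the Kolmogorov–Nagumo characterization of means (Hardy et al., 1952). Section 5 uses the Euler–Poisson–Darboux equations, familiar from the theory of Dirichlet averages (Carlson, 1977).

## 3 Proof of the Three-Measure Theorem

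Let $U(x)=u(\operatorname{diag}(e^{x_1},\dots,e^{x_n}))$, a continuous symmetric function. Call $v$ a *period* if $U(x+v)=U(x)$ for all $x$. The periods form a group that is closed under permutations of coordinates. In particular,

$$(\tau,\tau,0,\dots,0)\text{ is a period only if }\tau=0,\tag{2}$$

because its cyclic shifts sum to $2\tau(1,\dots,1)$. We first determine how $U$ depends on two coordinates, and then ask when three such dependencies are compatible.

*Targets with one correlated pair.* For $s>0$, let $\Sigma$ equal the identity except that $\Sigma_{12}=\Sigma_{21}=\sqrt{1-e^{-2s}}$. By (A2), there is a solution of the form $\Psi=\operatorname{diag}(e^{c_1(s)},e^{c_2(s)},1,\dots,1)$. By (A1), we have $u(T\Sigma T)=u(T\Psi T)$ for every $T=\operatorname{diag}(e^{x_i/2})$.

Write $x_1=m+d$ and $x_2=m-d$, and suppress the arbitrary arguments $x_3,\dots,x_n$. The leading block of $T\Sigma T$ has trace $2e^m\cosh d$ and determinant $e^{2(m-s)}$. Hence

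$$U(m-s+d',\,m-s-d')=U(x_1+c_1(s),\,x_2+c_2(s)),\qquad\cosh d'=e^s\cosh d.\tag{3}$$

Put $V(m)=U(m,m)$. We claim that, for some constant $\kappa$,

$$U(m+d,m-d)=V(m+\kappa\log\cosh d).\tag{4}$$

Suppose first that $c_1(s)\ne c_2(s)$ for some $s$. The left side of eq. (3) is symmetric in $x_1$ and $x_2$, so $(\tau,-\tau,0,\dots,0)$ is a period for $\tau=|c_1(s)-c_2(s)|$. Now let $s$ be arbitrary, and replace $d$ by $d+k\tau$ with $k\in\mathbb Z$. The right side of eq. (3) does not change. Since $|d'|-|d+k\tau|\to s$, periodicity and continuity show that the left side tends to $U(x_1,x_2-2s)$ as $k\to\infty$, and to $U(x_1-2s,x_2)$ as $k\to-\infty$. Thus $(2s,-2s,0,\dots,0)$ is a period for every $s$, and eq. (4) holds with $\kappa=0$.

Suppose instead that $c_1=c_2$ everywhere. Let $K(s)=s+c_1(s)$ and $K(0)=0$. The case $d=0$ of eq. (3) gives, after renaming variables,

$$U(m+d,m-d)=V\big(m+K(\log\cosh d)\big).$$

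Substituting this into both sides of eq. (3) gives $V(m+K(s+s'))=V(m+K(s)+K(s'))$ for all $s,s'\ge0$. Any period $\tau$ of $V$ yields a period $(\tau,\tau,0,\dots,0)$ of $U$, so eq. (2) shows that $K$ is additive. An additive function is either linear or has a dense graph. In the latter case there are $s_j\downarrow0$ with $K(s_j)\to1$, and continuity gives $V(m+1)=V(m)$, contradicting eq. (2). So $K$ is linear, which proves eq. (4).

*Compatibility of three pairs.* By eq. (4) and symmetry, $U$ is constant along the flows of the vector fields

$$X_{ij}=(1-\kappa t_{ij})\,\partial_i-(1+\kappa t_{ij})\,\partial_j,\qquad t_{ij}=\tanh\tfrac{x_i-x_j}{2}.$$

The addition formula for $\tanh$ gives $t_{12}+t_{23}+t_{31}=-t_{12}t_{23}t_{31}$. With products taken over these three pairs, it follows that

$$\det(X_{12},X_{23},X_{31})=\prod(1-\kappa t_{ij})-\prod(1+\kappa t_{ij})=2\kappa(1-\kappa^2)\,t_{12}t_{23}t_{31}.$$

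Suppose that $\kappa\notin\{-1,0,1\}$. By the inverse function theorem, compositions of the three flows then fill a neighborhood of any triple $(x_1,x_2,x_3)$ with distinct entries. So $U$ is locally constant in these three variables wherever they are distinct. By continuity it does not depend on them, and by symmetry it is constant. This is a contradiction.

*The three cases.* For $\kappa=1,-1,0$, eq. (4) says that $u$ depends on any two eigenvalues only through their sum, the sum of their reciprocals, or the sum of their logarithms, respectively. At most $n-1$ changes of a pair, each preserving this sum, make all eigenvalues equal. Hence $u(\Sigma)=u(\bar\lambda I)$, where $\bar\lambda$ is the arithmetic, harmonic or geometric mean of the eigenvalues.

In the first case, (A1) shows that any solution satisfies $\operatorname{tr}(T\Psi T)=\operatorname{tr}(T\Sigma T)$ for all positive diagonal $T$. Hence $\Psi_{ii}=\Sigma_{ii}$ for all $i$. The second case is the same with inverses, and the third is immediate. ∎

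## 4 Divergences that Match the Entropy

We use the following notation from here on:

$$A=\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}=O\operatorname{diag}(a)O^\top,\qquad y_i=\log a_i,\qquad b_i=1-a_i,\qquad\Delta=\tfrac12\sum_iy_i,$$

where $O$ is orthogonal. The quantity $\Delta$ is the entropy of $q$ minus that of $p$. Replacing $\Psi$ by $e^\tau\Psi$ adds $\tau$ to every $y_i$. When $\nu=\mu$, a draw from $q$ is $z=\mu+\Psi^{1/2}O\xi$ with $\xi$ standard normal, and

$$\log\frac{p(z)}{q(z)}=\Delta+X_b,\qquad X_b=\tfrac12\sum_ib_i\xi_i^2.\tag{5}$$

Every $f$-divergence is then a function $F(y)$ of the log-eigenvalues alone.

> **Lemma 5 (Centering).** Replacing $\nu$ by $\mu$ does not increase $D_f(p\|q)$.

*Proof.* Writing $f$ as an affine function plus a mixture of hinge functions gives

$$D_f(p\|q)=\int_0^\infty\Big[\min(1,s)-\int\min(p,sq)\,dz\Big]f''(ds).$$

The inner integral equals $\int_0^\infty\operatorname{vol}(\{p>t\}\cap\{sq>t\})\,dt$. Two centrally symmetric convex sets have the largest intersection when their centers coincide (Anderson, 1955). ∎

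Matching concerns only $\Psi$, so for $f$-divergences we may take $\nu=\mu=0$.

### 4.1 Total Variation

For total variation we can work with any elliptical family. Let $\rho:[0,\infty)\to[0,\infty)$ be nonincreasing and continuous at $0$, with $\int\rho(\|z\|^2)\,dz=1$. Write $p_\Sigma(z)=|\Sigma|^{-1/2}\rho(z^\top\Sigma^{-1}z)$. The centering argument still applies, since $\mathrm{TV}=1-\int\min(p,q)$.

> **Proposition 6 (Optimal scale for TV).** If $|\Psi|=|\Sigma|$, then $\mathrm{TV}(p_\Sigma,p_{t\Psi})>\mathrm{TV}(p_\Sigma,p_\Psi)$ for all positive $t\ne1$.

*Proof.* The claim is clear if $\Psi=\Sigma$. Otherwise the form $z^\top(\Psi^{-1}-\Sigma^{-1})z$ takes both signs. Let $C$ be the cone on which it is positive. The determinants agree, so $p_\Sigma\ge p_\Psi$ on $C$ and $p_\Sigma\le p_\Psi$ off $C$. The probability of a cone does not change under dilation, and therefore

$$\mathrm{TV}(p_\Sigma,p_{t\Psi})\ \ge\ \int_C(p_\Sigma-p_{t\Psi})\ =\ \int_C(p_\Sigma-p_\Psi)\ =\ \mathrm{TV}(p_\Sigma,p_\Psi).$$

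Equality requires, almost everywhere, that $p_\Sigma\ge p_{t\Psi}$ on $C$ and $p_\Sigma\le p_{t\Psi}$ off $C$. But $p_\Sigma/p_{t\Psi}\to t^{n/2}\ne1$ at the origin, and every neighborhood of the origin meets both regions in positive measure. ∎

### 4.2 The Averaged $\alpha$-divergence

The generator of $D_\alpha$ has second derivative $t^{\alpha-2}$. Hence $\bar D$ is the $f$-divergence with $f''(t)=(t-1)/(t^2\log t)$.

> **Proposition 7 (Optimal scale for $\bar D$).** For centered Gaussians, the derivative of $\bar D$ along $\Psi\mapsto e^\tau\Psi$ equals $\Delta\int_0^1Z_\alpha\,d\alpha$.

*Proof.* By eq. (5), $Z_\alpha=e^{\alpha\Delta}\prod_i(1-\alpha b_i)^{-1/2}$. Differentiating gives

$$\frac{\partial\log Z_\alpha}{\partial y_i}=\frac{\alpha(1-\alpha)}2\,\frac{b_i}{1-\alpha b_i},\qquad\frac{\partial\log Z_\alpha}{\partial\alpha}=\Delta+\frac12\sum_i\frac{b_i}{1-\alpha b_i}.\tag{6}$$

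Comparing the two expressions, we find

$$\sum_i\frac{\partial D_\alpha}{\partial y_i}=\Delta Z_\alpha-\frac{\partial Z_\alpha}{\partial\alpha}.\tag{7}$$

The function $D_\alpha$ extends smoothly to $(\alpha,y)\in[0,1]\times\mathbb R^n$, so we may integrate over $\alpha$. The last term integrates to zero because $Z_0=Z_1=1$. ∎

*Proof of sufficiency in Theorem 3, part 3.* On each ray $\{t\Psi:t>0\}$, both $\mathrm{TV}$ and $\bar D$ have their unique minimum where $\Delta=0$. So every minimizer of $c_1\mathrm{TV}+c_2\bar D$ has $|\Psi|=|\Sigma|$.

It remains to show that a minimizer exists. As $\Psi$ leaves every compact set, $\max_i|y_i|\to\infty$, and so $Z_\alpha\to0$ for each $\alpha\in(0,1)$. Then $\bar D\to\infty$ by Fatou's lemma. Also $\mathrm{TV}\ge1-Z_{1/2}$ tends to $1$, a value it never takes. By continuity, the minimum is attained. ∎

> **Remark 8.** In dimension two, $2Z_{1/2}^{-2}=\cosh\Delta+\cosh\frac{y_1-y_2}2$. Thus the Hellinger divergence $D_{1/2}$ also matches the generalized variance there, and part 3 of Theorem 3 fails for $n=2$.

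## 5 Classification of $f$-divergences

We now prove necessity in Theorem 3. It suffices to treat $n=3$. Indeed, let $p'$ be the standard normal on $\mathbb R^{n-3}$. Then $D_f(p\otimes p'\|q\otimes q')\ge D_f(p\|q)$, with equality when $q'=p'$. So a solution for $p\otimes p'$ restricts to a solution for $p$, and every solution $q$ for $p$ extends to the solution $q\otimes p'$. Each of the three matching properties therefore passes from dimension $n$ to dimension three.

We describe $f$ through the function

$$\eta(x)=e^xf'(e^x)-f(e^x),$$

where $f'$ is the right derivative. It is nondecreasing, right-continuous and nonconstant. Since $d\eta(\log t)=t\,f''(dt)$, knowing $\eta$ up to an additive constant determines $D_f$. Up to such constants,

$$\eta(x)=x\ \text{ for }\mathrm{KL}(q\|p),\qquad\eta(x)=\mathbf 1_{x\ge0}\ \text{ for }\mathrm{TV},\qquad\eta(x)=\chi(x):=\int_0^x\frac{e^v-1}{v}\,dv\ \text{ for }\bar D.\tag{8}$$

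The plan is to express the gradient of $F$ through Gaussian averages of $\eta$. These averages satisfy an overdetermined system of differential equations, which turns local information about solutions into a formula for $\eta$.

### 5.1 The Gradient of an $f$-divergence

Let $J=(-2,1)$ when we consider precisions, and $J=(-\infty,1)$ when we consider the generalized variance. Call a measurable function $h$ *tempered* if

$$\sup_{v\ge0}|h(\beta v)|\,e^{-v}<\infty\quad\text{for every }\beta\in J.$$

Tempered functions form a vector space containing $1$, $x$, $e^x$ and $\chi$. The space is closed under translations and under $h\mapsto h(t\,\cdot)$ for $0<t<1$. Because $J$ is open, a tempered function satisfies

$$|h(c+X_b)|\le Ce^{(1-\delta)\|\xi\|^2/2}\tag{9}$$

for some $\delta>0$, uniformly for bounded $c$ and for $b$ in a compact subset of $J^3$.

> **Lemma 9 (Growth).** Suppose that a divergence matches the precisions or the generalized variance in dimension three. Then the entries $b_i$ at its solutions come arbitrarily close to both ends of $J$. If the divergence is $D_f$, then $\eta$ is tempered.

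*Proof.* For precisions, take any $b$ with $b_i<1$ and $\sum_ib_i=0$. By the Schur–Horn theorem (Horn and Johnson, 2012), some symmetric matrix $B$ with zero diagonal has eigenvalues $b$. The target with $\Sigma^{-1}=I-B$ has the solution $\Psi=I$, for which $A=I-B$. The entries of such vectors $b$ fill $(-2,1)$.

For the generalized variance, let $\Sigma^{-1}$ equal the identity except for one off-diagonal pair $r$. The corresponding $2\times2$ minor of $A$ gives $a_{\min}^2\le(1-r^2)a_{\max}^2$. Since $a_1a_2a_3=1$, letting $r\to1$ forces $a_{\min}\to0$ and $a_{\max}\to\infty$.

For the last claim, add a multiple of $t-1$ to $f$ so that $f\ge0$. Then $\varphi(x)=f(e^x)$ is nondecreasing as $x$ moves away from $0$ in either direction. Given $\beta\in J$ with $\beta>0$, choose a solution with some $b_i>\beta$. Then

$$\varphi(\beta v)\,\mathbb P(\Delta+X_b\ge\beta v)\le F(y)<\infty.$$

Restricting the other two coordinates of $\xi$ to $[-1,1]$ shows that this probability is at least $ce^{-v}$ for some $c>0$. The case $\beta<0$ is symmetric, so $\varphi$ is tempered. Finally, convexity gives $|\eta(x)|\le\varphi(x)+\varphi(x+\log2)+2\varphi(x-\log2)$. ∎

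> **Lemma 10 (Gradient).** Let $\eta$ be tempered. Then $F$ is continuously differentiable wherever $b\in J^3\setminus\{0\}$, with
> $$\Gamma_i:=\frac{\partial F}{\partial y_i}=-\tfrac12\,\mathbb E\big[\eta(\Delta+X_b)(\xi_i^2-1)\big].\tag{10}$$
> Let $\Gamma$ be the diagonal matrix with these entries. At a solution in this region, $O\Gamma O^\top$ has zero diagonal. If $b$ has entries of both signs, then $\operatorname{sign}\Gamma_i=-\operatorname{sign}b_i$ for all $i$.

*Proof.* The derivative of $qf(p/q)$ in a parameter of $q$ is $-\eta(\log(p/q))\,q\,\partial\log q$. This holds for almost every $z$, since $f$ has countably many kinks and $X_b$ has no atoms. The bound (9) justifies differentiation under the integral and gives continuity of the derivative. Taking $p$ standard normal and $\Psi=\operatorname{diag}(e^{y_i})$ yields eq. (10).

For a general target, the derivative of $\log q$ in $\log\Psi_{jj}$ is $\frac12((O\xi)_j^2-1)$. The cross terms $\xi_i\xi_k$ average to zero by sign symmetry. So the derivative of $D_f$ in $\log\Psi_{jj}$ is $\sum_iO_{ji}^2\Gamma_i$, and it vanishes at a solution.

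If $b_i=0$, then $\Gamma_i=0$ by independence. If $b_i>0$, condition on the other coordinates of $\xi$. Then $\eta(\Delta+X_b)$ is a nondecreasing function of $\xi_i^2$, and it is nonconstant with positive probability because some $b_k$ is negative. Its covariance with $\xi_i^2$ is therefore positive. The case $b_i<0$ is symmetric. ∎

### 5.2 A Rigid System of Differential Equations

Let $\Omega$ be the intersection of $J^3$ with an open orthant in which both signs occur. For tempered $h$, define $I_h(b)=\mathbb E\,h(X_b)$ on $\Omega$. From now on, $\partial_i$ denotes $\partial/\partial b_i$.

> **Lemma 11 (Gaussian averages).** The function $I_h$ is real analytic, and it vanishes identically only if $h=0$ almost everywhere. It satisfies $b_i\partial_iI_h=\frac12\mathbb E[h(X_b)(\xi_i^2-1)]$. Moreover, $W=I_h$ solves
> $$(b_i-b_j)\,\partial_i\partial_jW=\tfrac12(\partial_iW-\partial_jW)\qquad(i\ne j).\tag{11}$$

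*Proof.* Let $\epsilon_i$ be the sign of $b_i$. The substitution $v_i=|b_i|\xi_i^2/2$ gives

$$I_h(b)=\int_{(0,\infty)^3}h\Big(\sum_i\epsilon_iv_i\Big)\prod_i\frac{e^{-v_i/|b_i|}}{\sqrt{\pi|b_i|v_i}}\,dv.$$

Up to a positive analytic factor, this is a Laplace transform in the variables $1/|b_i|$. Analyticity and the derivative formula follow. So does injectivity, because $\sum_i\epsilon_iv_i$ ranges over all of $\mathbb R$.

For $h(x)=e^{sx}$ with $s$ imaginary, $I_h=\prod_i(1-sb_i)^{-1/2}$, and eq. (11) can be checked directly. At a fixed $b$, the difference between the two sides of eq. (11) has the form $\mathbb E[h(X_b)P(\xi)]$, where $P$ is a polynomial that does not depend on $h$. Since this vanishes for all imaginary exponentials, $\mathbb E[P(\xi)\mid X_b]=0$. It therefore vanishes for every tempered $h$. ∎

Combining Lemmas 10 and 11, we obtain

$$\Gamma_i=-b_i\,\partial_iI_{\eta(\Delta+\cdot)}(b),\tag{12}$$

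where $\Delta$ is held fixed in the differentiation.

Through each point of $\Omega$ with distinct entries there passes a short arc on which $\sum_ib_i$ and $\prod_i(1-b_i)$ are both constant. We call it a *level arc*. Its tangent is the cross product of $(1,1,1)$ and $(1/a_1,1/a_2,1/a_3)$, so all three components of the tangent are nonzero.

> **Lemma 12 (Rigidity).** If an analytic solution $W$ of eq. (11) on $\Omega$ has zero gradient along a level arc, then $W$ is constant.

*Proof.* Suppose that all partial derivatives of orders $1,\dots,k$ vanish on the arc. Differentiating eq. (11) a further $k-1$ times shows that every mixed derivative of order $k+1$ vanishes there, because $b_i\ne b_j$. Differentiating $\partial_i^kW=0$ along the arc then leaves only the term $\dot b_i\,\partial_i^{k+1}W$, and $\dot b_i\ne0$. By induction all derivatives vanish on the arc. Since $\Omega$ is connected, analyticity completes the proof. ∎

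### 5.3 Matching Precisions or Variances

*Proof of necessity in Theorem 3, part 2.* Consider $b$ in the plane $\sum_ib_i=0$, near the point $(\frac12,\frac14,-\frac34)$. As in Lemma 9, there is a solution with $A=I-B$, where $B=O\operatorname{diag}(b)O^\top$ has zero diagonal. The $b_i$ are distinct, so we can interpolate $\Gamma_i=\theta_0+\theta b_i+\theta_2b_i^2$. Lemma 10 then gives

$$\theta_0+\theta_2(B^2)_{jj}=0\quad\text{for all }j.$$

If $\theta_2\ne0$, the three off-diagonal entries of $B$ have equal magnitudes. This forces a repeated eigenvalue, which is excluded. So $\theta_2=\theta_0=0$, and $\Gamma_i=\theta(b)\,b_i$.

Along the plane we have $\sum_ia_i\,dy_i=0$, and hence

$$dF=\theta\sum_i(1-a_i)\,dy_i=2\theta\,d\Delta.$$

Near our point, $\Delta$ can be used as one of two coordinates on the plane. So $F$ is locally a function of $\Delta$ alone, and the same is true of its derivative $2\theta$. In particular, $\Delta$ and $\theta$ are both constant along a level arc.

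With these constants, let $h(x)=\eta(\Delta+x)+2\theta x$. Then $I_h=I_{\eta(\Delta+\cdot)}+\theta\sum_ib_i$, and by eq. (12) its gradient vanishes on the arc. Lemma 12 shows that $I_h$ is constant, and Lemma 11 shows that $h$ is constant almost everywhere. Thus $\eta$ is affine with positive slope. By eq. (8), $D_f=c\,\mathrm{KL}(q\|p)$. ∎

*Proof of necessity in Theorem 3, part 1.* Let $f^*(t)=tf(1/t)$, so that $D_f(p\|q)=D_{f^*}(q\|p)$. Exchanging $p$ and $q$ sends $y$ to $-y$, and so does inverting both covariances. Hence $D_f$ at $(\Sigma,\Psi)$ equals $D_{f^*}$ at $(\Sigma^{-1},\Psi^{-1})$. It follows that $D_f$ matches variances exactly when $D_{f^*}$ matches precisions, and part 2 applies. ∎

### 5.4 Matching the Generalized Variance

In this case the hypothesis does not tell us what the solution is. For a non-diagonal target, it tells us only that $b$ lies on the surface

$$\mathcal S=\Big\{b\in(-\infty,1)^3\setminus\{0\}:\ \prod_i(1-b_i)=1\Big\}.$$

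Every point of $\mathcal S$ has entries of both signs. On each of the six regions $\Omega$, define

$$W=\sum_ib_i\,\partial_iI_\eta.$$

Dilations of $b$ preserve eq. (11), so $W$ is again an analytic solution of it. By eq. (12), $W=-\operatorname{tr}\Gamma$ on $\mathcal S\cap\Omega$. By Lemma 10, $W$ therefore vanishes at every $b\in\Omega$ that comes from a solution. We first show, by counting dimensions, that there are many such points.

*Proof that $W$ vanishes on an open piece of $\mathcal S$.* We use the fact that a real-analytic set is a countable union of analytic manifolds (Krantz and Parks, 2002). Suppose that, for every $\Omega$, the zeros of $W$ have empty interior in $\mathcal S\cap\Omega$. They then lie on countably many analytic curves and points. The part of $\mathcal S$ outside all the regions $\Omega$ consists of curves on which exactly one $b_i$ is zero.

On each of these curves and points we define a nonzero diagonal matrix $\Lambda(b)$, analytic in $b$. In the first case we take $\Lambda=\Gamma$, which is nonzero by Lemma 10. In the second we take the constant matrix with $0$ in position $i$ and $1,-1$ in the other two positions. At a solution $\Gamma$ is traceless, so in both cases it is a nonzero multiple of $\Lambda$. Thus every solution for a non-diagonal target has $(b,O)$ in one of countably many analytic sets

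$$E=\{(b,O):\ O\Lambda(b)O^\top\text{ has zero diagonal}\},$$

where $b$ ranges over one curve or point.

Fix $b$. The set of corresponding $O$ is empty unless $\operatorname{tr}\Lambda=0$, and otherwise it has dimension at most one.

* If $\Lambda$ has distinct entries, then $O\Lambda O^\top$ determines $O$ up to the signs of its columns. The three off-diagonal entries of this matrix have a fixed positive sum of squares and a fixed product. They therefore lie in a set of dimension at most one.
* If $\Lambda$ has a repeated entry, then $O\Lambda O^\top$ is a nonzero multiple of $I-3vv^\top$, where $v$ is a column of $O$. The diagonal vanishes for only eight vectors $v$, and each leaves a one-dimensional set of matrices $O$.

Hence each $E$ has dimension at most two. Now rescale $A=O\operatorname{diag}(1-b)O^\top$ to have unit diagonal. The result is a smooth function of $(b,O)$, and it equals $\Sigma^{-1}$ whenever $\Sigma^{-1}$ has unit diagonal. The images of the sets $E$ therefore cover all positive-definite $3\times3$ correlation matrices other than $I$. These matrices form an open set in $\mathbb R^3$, while the images have measure zero. This is a contradiction. ∎

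*Proof of necessity in Theorem 3, part 3.* Fix a region $\Omega$ in which $W$ vanishes on a small connected open piece of $\mathcal S$. Shrink the piece so that the $b_i$ are distinct on it. Let

$$G=I_{e^x-1}=\prod_i(1-b_i)^{-1/2}-1.$$

This function solves eq. (11), vanishes exactly on $\mathcal S\cap\Omega$, and has positive partial derivatives. Near the piece we can thus write $W=\lambda G$ with $\lambda$ analytic. Substituting into eq. (11) and restricting to $\mathcal S$ leaves

$$(b_i-b_j)\big(\partial_i\lambda\,\partial_jG+\partial_j\lambda\,\partial_iG\big)=0.$$

So the three numbers $\partial_i\lambda/\partial_iG$ have pairwise sums equal to zero, and all of them vanish. This is the step that fails in dimension two. It follows that $\lambda$ equals a constant $c_2$ on the piece, and that $W-c_2G$ vanishes there together with its gradient. The piece contains level arcs, so Lemma 12 gives $W=c_2G$ throughout $\Omega$.

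Since $x\chi'(x)=e^x-1$, we have $\sum_ib_i\partial_iI_\chi=G$. For $h=\eta-c_2\chi$, we conclude that $\sum_ib_i\partial_iI_h=0$. Hence

$$I_{h(t\,\cdot)}(b)=I_h(tb)=I_h(b)\qquad(0<t<1).$$

By Lemma 11 and right-continuity, $h(tx)=h(x)$ for all $x$. So $h$ is constant on each half-line, and

$$\eta=c_1\mathbf 1_{x\ge0}+c_2\chi+\text{constant}.$$

Because $\eta$ is nondecreasing and nonconstant, $c_1$ and $c_2$ are nonnegative and not both zero. By eq. (8), $D_f=c_1\mathrm{TV}+c_2\bar D$. This completes the proof of Theorem 3. ∎

## 6 Mixtures of Rényi Divergences

Let $\Sigma_\alpha=\alpha\Psi+(1-\alpha)\Sigma$. For $0<\alpha<1$, the standard Gaussian integral gives

$$R_\alpha=\tfrac12(\nu-\mu)^\top\Sigma_\alpha^{-1}(\nu-\mu)+\frac{\log|\Sigma_\alpha|-\alpha\log|\Psi|-(1-\alpha)\log|\Sigma|}{2\alpha(1-\alpha)}.\tag{13}$$

The determinant $|\Sigma_\alpha|$ is a combination, with positive coefficients, of all the monomials $\prod_{i\in S}\Psi_{ii}$ with $S\subseteq\{1,\dots,n\}$. Its logarithm therefore has a positive-definite Hessian in the variables $\log\Psi_{ii}$. So at $\nu=\mu$, the function $R_\alpha$ is strictly convex in these variables, and it tends to infinity with them. The same is true of $R_0$ and $R_1$. Every mixture supported on $[0,1]$ thus has a unique solution, and that solution has $\nu=\mu$.

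### 6.1 The Uniform Mixture

*Proof of sufficiency in Theorem 4.* At $\nu=\mu$, eq. (13) gives

$$\frac{\partial R_\alpha}{\partial\log\Psi_{jj}}=\tfrac12\Big[(A-I)\big(\alpha A+(1-\alpha)I\big)^{-1}\Big]_{jj}.$$

The integral of this expression over $\alpha\in(0,1)$ is $\frac12(\log A)_{jj}$. So $\log A$ has zero diagonal at the solution for $\bar R$. Taking the trace gives $|\Psi|=|\Sigma|$.

Jensen's inequality gives $(A^{\pm1})_{jj}\ge\exp(\pm(\log A)_{jj})=1$. These are the stated bounds, since $A_{jj}=\Psi_{jj}(\Sigma^{-1})_{jj}$ and $(A^{-1})_{jj}=\Sigma_{jj}/\Psi_{jj}$. If either bound is an equality for all $j$, then $A$ or $A^{-1}$ has trace $n$ and determinant one. This forces $A=I$. ∎

*Proof of necessity in Theorem 4.* The mixture is additive over independent blocks, so we reduce to $n=3$ as in Section 5. It is finite only if $\alpha b_i<1$ for all $i$ and $\omega$-almost every $\alpha$. By Lemma 9, the entries $b_i$ at solutions approach both $1$ and $-\infty$. Hence $\omega$ is supported on $[0,1]$.

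Take a target with unit variances and constant correlation. Its unique solution is invariant under permutations, so $\Psi$ is a multiple of $I$. Because the determinant is matched, the log-eigenvalues of $A$ are $(t,t,-2t)$, and every real $t$ arises as the correlation varies. By eq. (6), stationarity under scaling reads

$$2g(t)+g(-2t)=0,\qquad g(t)=\int\frac{e^t-1}{1-\alpha+\alpha e^t}\,\omega(d\alpha).$$

Thus $g(t)/t$ is unchanged when $t$ is replaced by $-t/2$. Iterating gives $g(t)=ct$ with $c=g'(0)>0$. Writing $\beta=1-e^t$, this says

$$\int\frac{\omega(d\alpha)}{1-\alpha\beta}=-c\,\frac{\log(1-\beta)}{\beta}.$$

Comparing power series shows that the $k$th moment of $\omega$ is $c/(k+1)$. So $\omega$ is $c$ times Lebesgue measure on $[0,1]$. ∎

### 6.2 A Sum Rule for $\alpha$-divergences

The uniform weights also appear if we average the estimates rather than the objectives. Let $q_\alpha$ be the solution for $D_\alpha$, or equivalently for $R_\alpha$, and let $\mathcal H$ denote entropy.

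> **Proposition 13 (Sum rule).** For every Gaussian target, $\int_0^1\mathcal H(q_\alpha)\,d\alpha=\mathcal H(p)$.

*Proof.* By the implicit function theorem, $q_\alpha$ is smooth in $\alpha\in(0,1)$. Let $M(\alpha)=\max_{q\in\mathcal Q}\log Z_\alpha$, which is attained at $q_\alpha$. The left side of eq. (7) vanishes at $q_\alpha$, so the envelope theorem gives

$$M'(\alpha)=\mathcal H(q_\alpha)-\mathcal H(p).$$

This function is bounded, by the ordering theorem of MPS. For any fixed $q$ we have $\log Z_\alpha\le M(\alpha)\le0$, so $M$ tends to zero at both endpoints. Integrating $M'$ proves the claim. ∎

The function $M$ is convex, being a maximum of convex functions. The proof therefore also identifies the target-dependent order found by MPS. It is the minimizer of $M$, which is the order that optimizes the worst-case Chernoff bound between $p$ and a member of $\mathcal Q$.

## 7 Discussion

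For Gaussian targets in three or more dimensions, the three measures in the impossibility theorem account for every spectral measure that an admissible divergence can match. Each of them is matched by a classical $f$-divergence: the variances by the forward KL divergence, the precisions by the reverse KL divergence, and the entropy by total variation. We note two consequences.

* **Variances and precisions.** No other $f$-divergence can stand in for $\mathrm{KL}(p\|q)$ and retain exact variances. Likewise, any other choice in place of $\mathrm{KL}(q\|p)$, apart from a multiple, gives up exact precisions on some Gaussian target.
* **Entropy.** Exact matching requires no tuning to the target or to the dimension. Propositions 6 and 7 use only the freedom to rescale $\Psi$, so they also apply to block-diagonal, Kronecker and diagonal-plus-low-rank families.

These results describe exact minimizers, and we make no claim about the cost of computing them. Both $\mathrm{TV}$ and $\bar D$ require the normalized density of $p$. The gradient of $\bar R$ does not, since it equals $-\int_0^1\alpha^{-1}\,\mathbb E_{r_\alpha}[\nabla\log q]\,d\alpha$, where $r_\alpha\propto p^\alpha q^{1-\alpha}$ and $\nabla$ acts on the parameters of $q$. It does require expectations under $r_\alpha$, and gradients of $\alpha$-divergences are known to be hard to estimate in high dimensions (Geffner and Domke, 2021).

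Rotation invariance is essential in Theorem 2. For instance, the sum of the two KL divergences matches the ratios $\Sigma_{ii}/(\Sigma^{-1})_{ii}$. It remains open to classify the coordinate-dependent statistics that can be matched.

## References

K. Alyani, M. Congedo and M. Moakher. Diagonality measures of Hermitian positive-definite matrices with application to the approximate joint diagonalization problem. *Linear Algebra and its Applications*, 2017. arXiv:1608.06613.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 1955.

J. Bec, T. Le Corre and A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.

B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.

I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 1991.

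L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

T. Geffner and J. Domke. On the difficulty of unbiased alpha divergence minimization. *ICML*, 2021.

G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2012.

S. G. Krantz and H. R. Parks. *A Primer of Real Analytic Functions*. Birkhäuser, second edition, 2002.

D. J. C. MacKay. *Information Theory, Inference, and Learning Algorithms*. Cambridge University Press, 2003.

C. C. Margossian, L. Pillaud-Vivien and L. K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. *JMLR*, 26, 2025. arXiv:2403.13748.

C. C. Margossian and L. K. Saul. The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. *UAI*, 2023.

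C. C. Margossian and L. K. Saul. Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*, 2025.

D. Marks, D. Paccagnan and M. van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310, 2026.

J. Odgers, B. Riegler, S. Swaroop and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. *ICML*, 2026. arXiv:2606.25745.

M. Pálfia. Operator means of probability measures and generalized Karcher equations. *Advances in Mathematics*, 2016. arXiv:1601.06777.

R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.
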